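# The effect of field size on beating a random assignment in bounded-degree linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random assignment satisfies a $1/q$ fraction of a system of linear equations over $\mathbb F_q$. With $k\ge3$ variables per equation, it is NP-hard to guarantee a better approximation ratio. One can do better if each variable occurs in at most $D$ equations, but the size of the possible gain has been determined only for $q=2$ and odd $k$. We show that for every fixed $k\ge 3$, and all $q$ and $D$, the best ratio achievable in polynomial time is $1/q+\tilde\Theta(\max\{1/\sqrt{qD},\,1/D\})$, unless $\mathsf{NP}\subseteq\mathsf{BPP}$. Here $\tilde\Theta$ hides only powers of $\log D$.

We also consider max-LINSAT, where each linear form must land in a given set of density $\mu\le 1/2$. When no two constraints share two variables, we determine the optimal gain up to a factor depending only on $k$. It is $\Theta(\sqrt{\mu\ln(1/\mu)/D})$ once $D\ge\ln(1/\mu)/\mu$, whatever the field. Our approach parallels the analysis of multiclass test set reuse by Feldman, Frostig and Hardt, with field elements in the role of classes.

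## 1 Introduction

Sparse linear equations are the standard example of an optimization problem on which random guessing cannot be beaten. Håstad [Hås01] showed that, even when almost all equations can be satisfied, it is NP-hard to satisfy noticeably more than a $1/q$ fraction.

The picture changes when each variable occurs at most $D$ times. For a fixed field, the ratio can then be improved by $\Omega(1/D)$ [Hås00], while Trevisan's reduction [Tre01] rules out a gain beyond $O(1/\sqrt D)$ over $\mathbb F_2$. Barak et al. [BMO+15] closed this gap for Boolean equations of odd arity. They find an assignment whose value is far from $1/2$ and negate it if the value is too low. This step fails for even arity, and it is not available over larger fields.

Larger fields have recently drawn attention because max-LINSAT is the target of decoded quantum interferometry [JSW+25]. Kramer, Schubert and Eisert [KSE26] extended the $O(1/\sqrt D)$ limit to max-LINSAT over every finite field, with a constant that depends on the field. To our knowledge, two questions have remained open. Can this limit be reached in the worst case beyond odd Boolean equations? And how does the gain depend on the number of values a variable can take?

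### 1.1 Our contributions

An instance consists of constraints $L_e(x)\in F_e$. Each $L_e$ is a linear form over $\mathbb F_q$ in exactly $k$ variables, and each $F_e$ has $r\le q/2$ elements. Equations are the case $r=1$. We assume that different constraints have different sets of variables, and we call an instance *overlap-free* if any two constraints share at most one variable.

Write $\mu=r/q$ and $h=\ln(1/\mu)$, and let $a=a(\mu,D)$ be the positive solution of

$$a\ln(1+a/\mu)=h/D. \tag{1}$$

Then $a=\Theta(\sqrt{\mu h/D})$ for $D\ge h/\mu$, and $a=\Theta\big(h/(D\ln\frac{2h}{\mu D})\big)$ otherwise. We begin with a limit on all efficient algorithms.

**Theorem 1.1 (Upper bound, informal).** *Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial-time algorithm has ratio better than $\mu+O(a)$, even on overlap-free instances.*

Our main algorithm matches this bound for equations, up to logarithms of the degree.

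**Theorem 1.2 (Equations, informal).** *For every $k\geq 3$, $q$ and $D\ge2$, systems of equations can be approximated in polynomial time with ratio*
$$\frac1q+\Omega\left(\max\left\{\frac{1}{\sqrt{qD}\,\log^kD},\ \frac1D\right\}\right).$$

This appears to be new already for $q=2$ and $k=4$. There the guarantee has to be relative to the optimum. The equations $x_i+y_i+x_j+y_j=1$, for $i<j\le D+1$, encode a cut in a clique, so no assignment satisfies more than a $1/2+O(1/D)$ fraction of them. On overlap-free instances we obtain an absolute guarantee with no logarithmic loss.

**Theorem 1.3 (Overlap-free instances, informal).** *In every overlap-free instance, a $\mu+\Omega(a)$ fraction of the constraints can be satisfied in polynomial time.*

All implied constants depend only on $k$. For example, with $r=\lfloor q/2\rfloor$ the optimal gain on overlap-free instances is $\Theta(1/\sqrt D)$, uniformly over all fields.

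The proofs parallel the two sides of the analysis of Feldman, Frostig and Hardt [FFH19]. They showed that $b$ bits of information about $n$ random labels from $m$ classes allow a bias of only $O(\max\{\sqrt{b/(nm)},b/n\})$. They also gave a *point-wise* attack, in which random queries vote on each label and the votes are multiplied into a score. Here an assignment is a short description that is tested against about $D/k$ constraints per variable, which leads to the same two regimes. Conversely, once most variables are fixed at random, the constraints on a remaining variable act as random queries that vote on its value.

The new difficulty is that the separate votes interact, since a constraint may contain several variables that are chosen by voting. On overlap-free instances we sample each value in proportion to its score, and show that the interaction then enters only at third order. For general systems of equations the interaction can be much larger than the gain. There we first delete small contradictions, after which every interaction term is nonnegative.

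Some gaps remain. We do not know whether the logarithms in Theorem 1.2 are needed. For $r\ge2$ and instances with overlaps, we match the dependence on $D$ only for odd $k$ (Proposition 4.9), and we do not determine the dependence on $q$.

### 1.2 Related work

The closest algorithmic work is that of Barak et al. [BMO+15], which followed a quantum algorithm of Farhi, Goldstone and Gutmann [FGG14]. The split into random and greedily chosen variables that we use is theirs. For $q=2$ and odd $k$, their bound has no logarithmic loss and is stronger than Theorem 1.2. They also treat arbitrary Boolean constraints on instances with neither overlaps nor triangles. Theorem 1.3 allows triangles, which are the source of the interaction. Janzer and Portier [JP25] handle triangles by a different method, for cuts of overlap-free hypergraphs into a fixed number of parts.

Our reduction is Trevisan's [Tre01], as in [KSE26]. What we add is a choice of the sets $F_e$ and an analysis that together give the optimal dependence on $q$ and $r$. Subsampling also gives hardness of order $1/D$ for binary constraints over large alphabets [LM24].

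The bounds of [FFH19] for test set reuse were sharpened by Acharya and Suresh [AS20]. Our other tools are classical. They are chaining with brackets [Oss87], Lindeberg's replacement method, and the character expansion behind Griffiths' first inequality for ferromagnets [Gin70].

## 2 Preliminaries

Throughout, $k\ge3$ is fixed, and implied constants depend only on $k$. An instance has $n$ variables and $M$ constraints. The *scope* $S_e$ of a constraint $e$ is the set of $k$ variables with nonzero coefficient in $L_e$. Scopes are distinct, and each variable lies in at most $D$ of them.

The *value* of an assignment is the fraction of constraints it satisfies, and $\mathsf{opt}$ is the largest value. A randomized algorithm has *ratio* $\alpha$ if its expected value is at least $\alpha\cdot\mathsf{opt}$ on every instance. Our algorithms run in time polynomial in $n$, $M$ and $q$.

If one variable of a constraint is uniform and independent of the others, then the constraint holds with probability exactly $\mu$. We use this repeatedly.

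**Lemma 2.1.** *We have $1/(2D)\le a\le\sqrt{\mu h/D}+h/D$. If $\mu\le D^{-2}$, then $a=O(1/D)$.*

*Proof.* If $a\le1$ then $\ln(1+a/\mu)\le\ln(2/\mu)\le2h$, so (1) gives the lower bound. The inequality $\ln(1+y)\ge y/(1+y)$ gives $a^2\le(a+\mu)h/D$, which implies the upper bound. If $\mu\le D^{-2}$, then $a/\mu\ge\mu^{-1/2}/2$, and so $\ln(1+a/\mu)=\Omega(h)$. ∎

**Lemma 2.2.** *On every instance, expected value $\mu+1/(2kD)$ can be achieved in polynomial time.*

*Proof.* Greedily select at least $M/(kD)$ constraints with disjoint scopes. Give each selected scope a uniformly random satisfying assignment, and set the other variables uniformly. Any $k-1$ variables of a selected scope are independent and uniform. Since scopes are distinct, every unselected constraint therefore holds with probability $\mu$. Each selected constraint gains $1-\mu\ge1/2$. ∎

### 2.1 Random variables and concentration

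We use two standard results. The first is a weakened form of Bennett's inequality.

**Lemma 2.3** ([BLM13, Theorem 2.9]). *Let $\bar X$ be the average of $M$ independent copies of $X$, where $X\le1$ and $\mathbb EX^2\le v$. Then for $s>0$,*
$$\Pr[\bar X\ge\mathbb EX+s]\le\exp\left(-\tfrac{Ms}{2}\ln(1+s/v)\right).$$

**Lemma 2.4** (Hypercontractivity, [O'D14, Chapters 9 and 10]). *Let $f$ be a multilinear polynomial of degree at most $k$ in i.i.d. variables that take each of their values with probability at least $\lambda$. Then $\|f\|_p\le(p/\lambda)^{k/2}\|f\|_2$ for $p\ge2$. For uniform signs, also $\|f\|_2\le e^k\|f\|_1$.*

## 3 Upper bound

In this section we prove Theorem 1.1. We start from the following theorem of Chan, which extends that of Håstad. A system is *$k$-partite* if its variables are divided into $k$ parts and every equation takes one variable from each part.

**Theorem 3.1** ([Cha16]). *Fix $k\ge3$, a finite abelian group $\Gamma$ and $\epsilon>0$. Given a $k$-partite system of equations $x_{i_1}+\dots+x_{i_k}=b$ over $\Gamma$, with repeated scopes allowed, it is NP-hard to distinguish $\mathsf{opt}\ge1-\epsilon$ from $\mathsf{opt}\le1/|\Gamma|+\epsilon$.*

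We subsample such a system and apply a union bound, which resembles the description length argument of [FFH19]. Used directly, that bound would charge $\log q$ bits per variable. To pay only $\log(1/\mu)$, we choose a target set for which membership is nearly determined by a rough description of the variables.

Let $\ell$ be the characteristic of $\mathbb F_q$. Identify the additive group with $\{0,\dots,q-1\}$, where base-$\ell$ digits are added modulo $\ell$ without carries. Let $F=\{0,\dots,r-1\}$.

**Lemma 3.2.** *For every real $0<w<q$ there are a map $\rho:\mathbb F_q\to\mathbb F_q$ taking at most $4q/w$ values and a set $F^+$ of size at most $r+kw$ such that*
$$y_1+\dots+y_k-b\in F\quad\Longrightarrow\quad\rho(y_1)+\dots+\rho(y_k)-b\in F^+ .$$

*Proof.* For $w<1$, take the identity map and $F^+=F$. Otherwise let $\ell^i\le w<\ell^{i+1}$ and $c=\lfloor w/\ell^i\rfloor$. Let $\rho$ set the digits below position $i$ to zero and round digit $i$ down to a multiple of $c$. The number of its values is $(q/\ell^{i+1})\lceil\ell/c\rceil\le4q/w$.

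Every difference $y-\rho(y)$ lies in $\Delta=\{0,\dots,c\ell^i-1\}$. So we may take $F^+=F-(\Delta+\dots+\Delta)$, with $k$ summands. The set $F$ consists of whole cosets of the subgroup $\{0,\dots,\ell^{i+1}-1\}$, together with an initial segment of one more coset. The whole cosets do not grow. In the last coset, digit $i$ ranges over an interval, which grows by at most $k(c-1)$. Hence $|F^+|\le r+\ell^i+k(c-1)\ell^i\le r+kw$. ∎

**Theorem 3.3.** *There is a constant $C=C(k)$ such that the following holds for all fixed $q$, $r\le q/2$ and $D$. If a randomized polynomial-time algorithm has ratio $\mu+Ca$ on overlap-free instances of degree at most $D$, then $\mathsf{NP}\subseteq\mathsf{BPP}$.*

*Proof.* A ratio is at most $1$, so by Lemma 2.1 we may assume $D\ge C/2$. Put $\mu_t=2^{-t}\mu$, and let $T$ be the least $t\ge0$ with $\mu_t\le a$. Take a system of $m_0$ equations from Theorem 3.1, over the additive group of $\mathbb F_q$, with $\epsilon=\min\{\mu_T/q,1/D\}$.

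Let $N=2D^2$. Replace each variable that occurs $d$ times by $dN$ copies, giving $n=km_0N$ variables. To sample a constraint, pick a uniform equation and a uniform copy of each of its variables. The constraint requires that the residual $R(x)=x_{i_1}+\dots+x_{i_k}-b$ lie in $F$. Sample $M=nD/(2k)$ constraints independently.

Suppose first that the original system has $\mathsf{opt}\ge1-\epsilon$. Since $0\in F$, Markov's inequality shows that the sample has $\mathsf{opt}\ge1-O(1/D)$ with probability at least $0.99$.

Now suppose that the original system has $\mathsf{opt}\le1/q+\epsilon$. Adding a constant to all variables of the first part shifts every residual by that constant. Hence, under any assignment, the residual takes each value with probability at most $1/q+\epsilon$. An assignment $x$ to the copies acts as a random assignment to the original variables, so the same bound holds for it. Thus, for all $x$ and $B\subseteq\mathbb F_q$,

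$$\big|\Pr[R(x)\in B]-|B|/q\big|\le q\epsilon\le\mu_T. \tag{2}$$

For $0\le t\le T$, let $\rho_t$ and $F_t^+$ be given by Lemma 3.2 with $w=q\mu_t$. Apply $\rho_t$ coordinatewise, and define two functions of a random constraint:
$$I=\mathbf 1[R(x)\in F],\qquad U_t=\mathbf 1[R(\rho_t(x))\in F_t^+].$$
Then $U_t\ge I$. By (2), $\mathbb EU_t\le\mu+(k+1)\mu_t$ and $\mathbb E(U_t-I)\le(k+2)\mu_t$.

Set $X_0=U_0$, and $X_t=U_t-U_{t-1}$ for $t\ge 1$. It follows that $\mathbb EX_t^2\le v_t:=3(k+2)\mu_t$. As $x$ varies, $X_t$ ranges over at most $(4/\mu_t)^{2n}\le e^{2(t+3)hn}$ functions.

Let $s_t=\Lambda a2^{-t/4}$, where $\Lambda\ge3(k+2)$ is a constant. Then
$$\ln(1+s_t/v_t)\ge\ln(1+2^{3t/4}a/\mu)\ge\tfrac12\,2^{3t/4}\ln(1+a/\mu).$$
The last step is clear for $t=0$. For $1\le t\le T$ it holds because $2^ta/\mu<2$ and $y/2\le\ln(1+y)\le y$ on $[0,2]$.

By Lemma 2.3 and (1), the sample average of a fixed $X_t$ exceeds its mean by $s_t$ with probability at most $\exp(-\Lambda2^{t/2}hn/(8k))$. For large $\Lambda$, a union bound over all $t$ and all functions shows that with probability at least $0.99$ this never happens. Since $I\le U_T=\sum_tX_t$, every assignment then has value at most
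$$\mu+(k+1)\mu_T+\sum_ts_t=\mu+O(a).$$

It remains to enforce the structure. Delete every constraint that contains a variable of degree above $D$, or that shares two variables with another constraint. A sampled constraint contains a given variable with probability $1/(m_0N)$, and a given pair with probability at most $1/(m_0N^2)$.

Fix one constraint. The number of other constraints containing a given one of its variables is binomial with mean at most $D/2$. By Chebyshev's inequality, this number reaches $D$ with probability at most $2/D$. The constraint shares a pair with another one with probability at most $k^2M/(m_0N^2)\le k^2/D$. So with probability at least $0.99$, we delete only an $O(1/D)$ fraction of the constraints.

The result is overlap-free and has degree at most $D$. Since $1/D\le2a$, the two cases give $\mathsf{opt}\ge1-O(a)$ and $\mathsf{opt}\le\mu+O(a)$. With probability at least $0.99$, the best of $O(D)$ runs of the assumed algorithm has value at least its expectation minus $a$. For large $C$, this distinguishes the two cases. ∎

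## 4 Point-wise algorithms

Our algorithms share a first step. They choose a random set $G$ of variables and assign the variables outside $G$ independently and uniformly. A constraint $e$ is a *voter* of $j\in G$ if $S_e\cap G=\{j\}$, and $V_j$ denotes the set of voters of $j$. The *ballot* $B_e\subseteq\mathbb F_q$ of a voter is the set of values of $x_j$ that satisfy it. It is a uniformly random translate of a fixed set of size $r$.

Each variable in $G$ then chooses its value from its own ballots alone. We first analyze a multiplicative rule on overlap-free instances, and then a linear rule on general systems of equations.

### 4.1 Overlap-free instances

The attack of [FFH19] outputs the label with the largest product score. We sample from the score instead, which limits the influence of any one ballot. Set $\vartheta=a/(100\mu)$ and $\tau=\ln(1+\vartheta)$. By (1),

$$\tau\vartheta\mu D\le h/100. \tag{3}$$

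> **Algorithm 1.** The parameter is a constant $\gamma=\gamma(k)>0$.
> 1. Put each variable in $G$ independently with probability $\gamma$. Assign the others uniformly.
> 2. For $j\in G$ and $z\in\mathbb F_q$, let $N_j(z)$ be the number of $e\in V_j$ with $z\in B_e$.
> 3. Independently for each $j\in G$, set $x_j=z$ with probability proportional to $(1+\vartheta)^{N_j(z)}$.

We first show that every voter gains.

**Lemma 4.1.** *Let $B_1,\dots,B_d$, with $d\le D$, be independent random $r$-subsets of $\mathbb F_q$, each containing every element with probability $\mu$. Let $\pi$ be the distribution proportional to $(1+\vartheta)^{N(z)}$, where $N(z)=|\{i:z\in B_i\}|$. If $\vartheta\le\mu^{-3/4}$, then $\mathbb E\,\pi(B_i)\ge\mu+\vartheta\mu/10$ for every $i$.*

*Proof.* Let $\pi'$ be the distribution formed without $B_i$, and let $P=\pi'(B_i)$. Then $\mathbb EP=\mu$ and

$$\pi(B_i)=\frac{(1+\vartheta)P}{1+\vartheta P}=P+\frac{\vartheta P(1-P)}{1+\vartheta P}. \tag{4}$$

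In particular, $\mathbb E\,\pi(B_i)\le\mu+\vartheta\mu$ for any number of ballots. We use this upper bound to show that $P$ is rarely large.

Let $\mathrm{KL}(\pi)$ denote relative entropy with respect to the uniform distribution. By Jensen's inequality,
$$\mathrm{KL}(\pi)=\tau\sum_i\pi(B_i)-\ln\Big(\frac1q\sum_ze^{\tau N(z)}\Big)\le\tau\sum_i(\pi(B_i)-\mu).$$
Applying this to $\pi'$ and using (3), we get $\mathbb E\,\mathrm{KL}(\pi')\le h/100$.

Let $\varphi(y)=y\ln y-y+1$, which is convex and nonnegative. The number $P/\mu$ is the average of $q\pi'(z)$ over $z\in B_i$. Since $B_i$ is independent of $\pi'$,
$$\mathbb E\,\varphi(P/\mu)\le\mathbb E\,\frac1q\sum_z\varphi(q\pi'(z))=\mathbb E\,\mathrm{KL}(\pi')\le h/100 .$$

For $y\ge\mu^{-1/4}$ we have $\varphi(y)/y\ge h/4-1+e^{-h/4}\ge h/50$, using $h\ge\ln2$. Therefore $\mathbb E[P\cdot\mathbf 1[P>\mu^{3/4}]]\le\mu/2$. When $P\le\mu^{3/4}$, the last term of (4) is at least $\vartheta P(1-2^{-3/4})/2\ge\vartheta P/5$. Taking expectations in (4) gives the claim. ∎

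Next we bound the loss on a constraint all of whose variables are chosen by voting.

**Lemma 4.2.** *Consider an overlap-free instance, a fixed set $G$, and a constraint $e_0$ with $S_{e_0}\subseteq G$. Then Algorithm 1 satisfies $e_0$ with probability at least $\mu-O(\vartheta\mu)$.*

*Proof.* The claim is trivial for $\vartheta\ge1$, so assume $\tau\le\vartheta<1$. Let $V$ be the set of voters of the variables in $S_{e_0}$, so that $|V|\le kD$. View each ballot as a subset of $\mathbb F_q^{S_{e_0}}$ that restricts one coordinate. Given the ballots, the variables of $e_0$ have joint law
$$\pi(z)\propto\exp\Big(\tau\sum_{e\in V}\mathbf 1[z\in B_e]\Big).$$
We need a lower bound on $\mathbb E\,\pi(A)$, where $A$ is the set of assignments satisfying $e_0$.

Call two voters in $V$ *neighbors* if they share a variable outside $G$. Such a variable lies in at most one voter of each $j\in S_{e_0}$, so each voter has at most $k^2$ neighbors.

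We make the ballots independent by giving the voters, one at a time, fresh private copies of their variables outside $G$. At every stage the following holds.

> $(*)$ A ballot $B_e$ is independent of any family of other ballots that includes at most one neighbor of $e$.

Indeed, $e$ has $k-1\ge2$ variables outside $G$, and a neighbor contains only one of them. So some variable of $e$ is unused by the family, and it makes $B_e$ a uniform translate given all other variables.

Consider the step that replaces $B_e$. Let $\pi^{\rm old}$ and $\pi^{\rm new}$ be the laws before and after it, and let $H$ consist of $e$ and its neighbors. For $t\in[0,\tau]^H$, let $\pi_t$ be the law in which each ballot $f\in H$ has weight $t_f$ in place of $\tau$. Put $\Phi(t)=\pi_t(A)$. The fundamental theorem of calculus, applied in each coordinate, gives

$$\Phi(\tau,\dots,\tau)=\sum_{J\subseteq H}\ \int_{[0,\tau]^J}\partial_J\Phi(t_J,0)\,dt_J. \tag{5}$$

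We compare (5) before and after the step. Terms with $e\notin J$ do not involve $B_e$. Terms with $e\in J$ and $|J|\le2$ keep the same expectation, by $(*)$.

Now let $e\in J$ and $|J|\ge3$, and pick $f\in J\setminus\{e\}$. The derivative $\partial_J\Phi$ is the joint cumulant, under $\pi_t$, of the indicators of $A$ and of the ballots in $J$. It is therefore a signed sum of $O(1)$ products of probabilities of intersections, where each of these sets appears once in each product. Dropping all sets except $A$, $B_e$ and $B_f$ bounds each product by
$$\Pr_{z^1,z^2,z^3\sim\pi_t}\big[z^1\in A,\ z^\alpha\in B_e,\ z^\beta\in B_f\big]$$
for some $\alpha,\beta\in\{1,2,3\}$, where the three samples are independent.

Let $\pi^\circ$ be the law formed without the ballots of $e$, $f$ and all their neighbors. Only $O(1)$ ballots are affected and $\tau\le1$. Hence $\pi_t$, $\pi^\circ$ and $\pi^{\rm new}$ agree pointwise up to constant factors. By $(*)$, the objects $B_e$, $B_f$ and $\pi^\circ$ are mutually independent. So the displayed probability has expectation $O(\mu^2)\,\mathbb E\,\pi^\circ(A)$, both before and after the step. Integrating in (5), we obtain
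$$\mathbb E\,\pi^{\rm old}(A)\ge\big(1-O(\tau^3\mu^2)\big)\,\mathbb E\,\pi^{\rm new}(A).$$

After the last step, the variables of $e_0$ are independent. They are also uniform, by translation invariance, so $e_0$ then holds with probability $\mu$. The original probability is therefore at least $\mu(1-O(D\tau^3\mu^2))$. Finally, (3) gives $D\tau^3\mu^2\le\tau\mu h\le\vartheta$. ∎

Combining the two lemmas proves Theorem 1.3.

**Theorem 4.3.** *There is a randomized polynomial-time algorithm whose expected value on every overlap-free instance is at least $\mu+\Omega(a)$.*

*Proof.* If $\vartheta>\mu^{-3/4}$, then $\ln(1+a/\mu)\ge3h/4$. In that case $a\le4/(3D)$, and Lemma 2.2 suffices.

Otherwise run Algorithm 1. Fix a constraint $e$, condition on $G$, and let $t=|S_e\cap G|$.

- If $t=1$, then $e$ is a voter of some $j$. The voters of $j$ share no other variable, so their ballots are independent and Lemma 4.1 applies.
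- If $t=k$, then Lemma 4.2 applies.
- Otherwise, pick $i\in S_e\setminus G$. No voter of any $j\in S_e\cap G$ contains $i$, since it would share both $i$ and $j$ with $e$. So $x_i$ is independent of the other variables of $e$, and $e$ holds with probability $\mu$.

Thus $e$ holds with probability at least
$$\mu+\vartheta\mu\left(\frac{k\gamma(1-\gamma)^{k-1}}{10}-O(\gamma^k)\right).$$
For a small enough constant $\gamma$, this is $\mu+\Omega(a)$. ∎

### 4.2 General systems of equations

We now take $r=1$ and allow scopes to overlap. For an equation $L_e(x)=b_e$, define
$$g_e(x)=q\cdot\mathbf 1[L_e(x)=b_e]-1=\sum_{s\ne0}\chi\big(s(L_e(x)-b_e)\big),$$
where $\chi$ is a nontrivial additive character of $\mathbb F_q$. For uniform $x$, orthogonality of characters gives

$$\mathbb E[g_{e_1}\cdots g_{e_p}]=\sum_{\substack{s_1,\dots,s_p\ne0\\ \sum_is_iL_{e_i}=0}}\chi\Big(-\sum_is_ib_{e_i}\Big). \tag{6}$$

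**Lemma 4.4.** *If the equations $e_1,\dots,e_p$ have a common solution, then $\mathbb E[g_{e_1}\cdots g_{e_p}]\ge0$.*

*Proof.* Evaluating $\sum_is_iL_{e_i}=0$ at the solution gives $\sum_is_ib_{e_i}=0$. So every term of (6) equals $1$. ∎

To use this lemma, we need a voting rule that is a low-degree polynomial in the $g_e$ with nonnegative coefficients. We take a linear version of the product score. A linear rule can produce negative probabilities, and the next lemma shows that this is rare. It is important that its constant does not depend on $q$. The proof is in Appendix A.

**Lemma 4.5.** *Let $D\ge q$, and let $Y$ be the sum of $g_e$ over at most $D$ equations with distinct scopes of size $k$. For uniform $x$ and every even $p\ge2$,*
$$\|Y\|_p\le3(kp)^k\sqrt{qD}.$$

Let $p$ be the least even integer above $C_0\ln D$, for a large constant $C_0=C_0(k)$. Set $\theta=1/(6(kp)^k\sqrt{qD})$.

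> **Algorithm 2** (for $D\ge q$).
> 1. While some set of at most $k+1$ remaining equations has no common solution, delete that whole set. Only retained equations can be voters.
> 2. Put each variable in $G$ independently with probability $1/k$. Assign the others uniformly.
> 3. For $j\in G$, regard $Y_j=\sum_{e\in V_j}g_e$ as a function of $x_j$. If $|\theta Y_j|\le1$ for all values of $x_j$, let $u_j=1+\theta Y_j$. Otherwise let $u_j=1$.
> 4. Independently for each $j\in G$, set $x_j=z$ with probability $u_j(z)/q$.
> 5. Output the better of this assignment and a fresh uniformly random one.

Step 4 is valid because each $g_e$ with $e\in V_j$ averages to zero over $x_j$.

**Theorem 4.6.** *For $r=1$ and all $q$ and $D\ge2$, there is a randomized polynomial-time algorithm with ratio*
$$\frac1q+\Omega\left(\max\left\{\frac1{\sqrt{qD}\,\log^kD},\ \frac1D\right\}\right).$$

*Proof.* Lemma 2.2 gives the second term, which suffices when $D<q$. So let $D\ge q$, and run Algorithm 2.

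Fix a retained equation $e$, and condition on $G$. With $x$ uniform on $\mathbb F_q^n$, the probability that the assignment of Step 4 satisfies $e$ is

$$\frac1q\,\mathbb E_x\Big[(1+g_e)\prod_{j\in S_e\cap G}u_j\Big]. \tag{7}$$

First replace every $u_j$ by $1+\theta Y_j$ and expand. Each term is a nonnegative multiple of the expectation of a product of at most $k+1$ functions $g_f$ of retained equations. By Step 1 and Lemma 4.4, every term is nonnegative. The constant term is $1/q$. If $e$ is a voter, there is also the term $\theta\,\mathbb Eg_e^2/q=\theta(q-1)/q\ge\theta/2$.

We now bound the error of this replacement. By Lemma 4.5 and Markov's inequality, $\Pr[|\theta Y_j|>1]\le2^{-p}$. So the test in Step 3 fails for a given $j$ with probability at most $q2^{-p}$. Both $u_j$ and $|1+\theta Y_j|$ are always at most $2D$. The replacement therefore changes (7) by at most $2(2D)^k\cdot kq2^{-p}$. Since $q\le D$, this is at most $\theta/20$ when $C_0$ is large.

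The equation $e$ is a voter with probability $(1-1/k)^{k-1}\ge1/3$. Hence every retained equation holds with probability at least $1/q+\delta$, where $\delta=\theta/10\le1/q$.

It remains to account for the deleted equations. Write $\mathsf{opt}=1-\eta$. The sets deleted in Step 1 are disjoint, and each contains an equation violated by a fixed optimal assignment. So at most a $(k+1)\eta$ fraction of the equations is deleted.

If $\eta\le q\delta/(4(k+1))$, the expected value after Step 4 is at least
$$(1/q+\delta)(1-q\delta/4)\ge1/q+\delta/2.$$
Otherwise, the uniformly random assignment has ratio
$$\frac{1}{q(1-\eta)}\ge\frac{1+\eta}q\ge\frac1q+\frac{\delta}{4(k+1)}.$$
In both cases the ratio is $1/q+\Omega(\theta)$. ∎

**Corollary 4.7.** *Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, the best polynomial-time ratio for systems of $k$-variable equations over $\mathbb F_q$ of degree at most $D$, where $D\ge2$, is*
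$$\frac1q+\tilde\Theta\left(\max\left\{\frac1{\sqrt{qD}},\ \frac1D\right\}\right).$$
*The upper and lower bounds on the gain differ by a factor of $O(\log^{k+1}D)$.*

*Proof.* Combine Theorems 3.3 and 4.6 with Lemma 2.1. If $q\le D^2$ then $h\le2\ln D$, and otherwise $a=O(1/D)$. ∎

**Remark 4.8.** For $q=2$, the guarantee of Algorithm 2 does not need distinct scopes. After Step 1, equations with the same scope are identical, and it is enough to let one copy vote.

For completeness, we record what a direct reduction to the argument of Barak et al. [BMO+15] gives for general $r$. It matches Theorem 3.3 for odd $k$ and every fixed field.

**Proposition 4.9.** *For odd $k$, expected value $\mu+\Omega(\mu q^{-k}/\sqrt D)$ can be achieved in polynomial time on every instance.*

*Proof.* Draw independent uniform $\alpha_i,\beta_i\in\mathbb F_q$ for all variables $i$. Given $y\in[-1,1]^n$, independently set $x_i=z$ with probability $\big(1+y_i(\mathbf 1[z=\alpha_i]-\mathbf 1[z=\beta_i])\big)/q$.

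A constraint $e$ then holds with probability $\mu+c_e\prod_{i\in S_e}y_i$, where $q^kc_e$ is the alternating sum of its indicator over the $2^k$ choices of $\alpha_i$ or $\beta_i$. The average of $q^kc_e$ over $\beta$ is $\mathbf 1[\alpha\text{ satisfies }e]-\mu$. Therefore $\mathbb E|c_e|\ge\mu q^{-k}$.

Let $f(y)=\sum_ec_e\prod_{i\in S_e}y_i$. Choose $G$ as in Algorithm 2, and give uniform signs to the $y_i$ outside $G$. For $j\in G$, put
$$H_j=\sum_{e\in V_j}c_e\prod_{i\in S_e\setminus\{j\}}y_i,\qquad y_j=t\cdot\mathrm{sign}(H_j).$$
Now $f$ is a polynomial in $t$ of degree at most $k$, with linear coefficient $\sum_j|H_j|$. By the Markov brothers' inequality, some $t$ in a fixed grid in $[-1,1]$ gives $|f|=\Omega(\sum_j|H_j|)$.

Lemma 2.4 and Cauchy–Schwarz give $\mathbb E|H_j|=\Omega(\sum_{e\in V_j}|c_e|/\sqrt D)$, where the expectation is over the signs. Overall, then, $\mathbb E|f|=\Omega(M\mu q^{-k}/\sqrt D)$. Since $k$ is odd, negating $y$ if necessary makes $f$ nonnegative. ∎

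## A Proof of Lemma 4.5

Expand $\mathbb EY^p$ as a sum over tuples $(e_1,\dots,e_p)$ of equations. By (6), a tuple whose forms have rank $\varrho$ contributes at most $q^{p-\varrho}$ in absolute value. It contributes nothing unless it is a *double cover*, meaning that every variable that appears does so in at least two positions. We count the tuples of low and high rank in different ways.

Suppose first that $\varrho\le p/2$. There are at most $2^p$ choices for the set of positions of a basis, and at most $D^\varrho$ choices for the equations in those positions. Every other form lies in their span, so its scope is contained in a known set of at most $kp$ variables. An equation is determined by its scope, which leaves at most $(kp)^k$ choices for each other position. Since $D\ge q$ and $\varrho\le p/2$, we have $D^\varrho q^{p-\varrho}\le(qD)^{p/2}$. These tuples therefore contribute at most
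$$2^p(kp)^{kp}(qD)^{p/2}.$$

A tuple with $\varrho>p/2$ contributes at most $q^{p/2}$, so for these it suffices to count double covers. Let the $\xi_i$ be independent, equal to $2$ with probability $1/3$ and to $-1$ otherwise. Then $\mathbb E\xi_i=0$, $\mathbb E\xi_i^2=2$, and $\mathbb E\xi_i^m\ge1$ for all $m\ge2$.

Put $f=\sum_e\prod_{i\in S_e}\xi_i$. In the expansion of $\mathbb Ef^p$, each double cover contributes at least $1$, and all other tuples contribute $0$. As the scopes are distinct, $\|f\|_2^2\le2^kD$. By Lemma 2.4, the number of double covers is thus at most $(6p)^{kp/2}D^{p/2}$.

Adding the two contributions and using $\sqrt{6p}\le kp$, we obtain
$$\mathbb EY^p\le\big(2^p(kp)^{kp}+(6p)^{kp/2}\big)(qD)^{p/2}\le\big(3(kp)^k\sqrt{qD}\big)^p. \qquad ∎$$
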